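# THE WORST-CASE STRENGTH OF CUTS FROM FEW BASES IN SHIP SCHEDULING WITH NESTED KNAPSACK CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the distribution model of Felici, Gentile and Rinaldi when ships follow paths in acyclic space-time graphs and each of $k$ bases contributes one Nested Knapsack System. We add to the formulation every valid inequality that involves the violation variables of at most $r$ bases and any of the arc variables. We prove that the resulting bound overestimates the demand that can be served by a worst-case factor of $\Theta(\min\{\sqrt k,\,k/r\})$. The original cuts can leave a factor $k$. Thus better single-base cuts gain a square root, and combining up to $\sqrt k$ bases gains at most a further constant. The lower bound uses one ship, unit demands, and a graph of size $2^{O(k)}$ in which the available moves depend on the day. It also gives an $\Omega(\sqrt k)$ integrality gap for the cut relaxation of the cheapest directed closed walk through $k$ groups.

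*Key words:* Mixed Integer Programming, Integrality Gap, Nested Knapsack Systems, Ship Scheduling.

## 1. Introduction

Distribution models in Supply Chain Management join two structures: the routes of the transport means and the stock constraints of the bases. Column Generation takes care of the routes, and cutting planes are then derived from the stock constraints, usually one base at a time.

In [5], Felici, Gentile and Rinaldi develop this approach for ship scheduling. They show that cuts written in the arc variables leave the structure of the pricing problem unchanged; such cuts are now called *robust* (see [6]). They also introduce two classes of cuts from a single base. The *Nested Knapsack Inequalities* describe the convex hull of the cumulative demand constraints when one delivery covers all the remaining demand [5, Theorem 4.2]. The *Compatibility Cover Inequalities* take into account that certain travels cannot be made by the same ship.

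We ask how much could be gained by finding all the cuts of this kind, and by letting a cut combine several bases. Let $\Gamma(k,r)$ be the worst-case ratio between the bound on served demand given by all cuts from $r$ out of $k$ bases and the true optimum. The precise setting, with one Nested Knapsack System per base and arbitrary acyclic graphs, is given in Section 2.

**Theorem 1.1.** *For all $1\le r\le k$,*
$$\frac1{312}\min\Big\{\sqrt k,\frac kr\Big\}\ \le\ \Gamma(k,r)\ \le\ \min\Big\{8\sqrt k,\frac kr\Big\}.$$

For $r\le\sqrt k$, our example has a fractional solution that satisfies all these cuts with no stock violation, although no schedule serves more than $O(\sqrt k)$ bases. Every base satisfies the hypothesis of [5, Theorem 4.2]. The graph has size $2^{O(k)}$, so the bound is tight in terms of the number of bases, and we make no such claim in terms of the input size. The upper bound concerns the strength of the cuts and does not provide a polynomial separation algorithm.

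Related relaxations have been studied in several settings. In [4], cuts from few scenarios of a stochastic program are analysed, and in [9] integer hulls of few rows of a packing program are intersected. The bound $k/r$ is an averaging argument of the kind familiar from that work.

With unit demands, our problem asks for a path meeting many groups of arcs. In [1] a logarithmic approximation in quasi-polynomial time is given, and in [2] a polynomial $\sqrt{\mathrm{OPT}}$-approximation. Stronger polynomial algorithms have appeared recently [7, 11, 12]. As for integrality gaps, in [8] the cut relaxation of the Group Steiner Tree problem is shown to have gap $\Omega(\log^2k)$ on trees. This carries over to closed walks, and it is the largest earlier bound we know for walks. In [14] a gap $\Omega(\sqrt k)$ is obtained for Directed Steiner Tree, also on graphs of superpolynomial size, and in [10] a gap polynomial in the size is obtained. Those two constructions let a node pass its full capacity to many outgoing arcs at once, which flow conservation forbids here.

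We get around flow conservation by building the space-time graph from the cells of a hyperplane arrangement. Arrangements of parallel families of hyperplanes go back to the multigrids of [3], and in [13] they are used to discretize minimal surface problems.

In Section 2 we define the model and the relaxations. In Section 3 we prove the lower bound. In Section 4 we construct single-base inequalities that match it. In Section 5 we apply both results to the number of ships to be chartered.

## 2. Model Description

Give the space-time graph of each ship a source and a sink, and join these graphs in series. A *plan* for the fleet is then a source-sink path $\gamma$ in one acyclic graph. We assume that every node lies on such a path, and we denote the incidence vector of a plan by $v$. The convex hull of these vectors is the set of unit flows. For a vector $c$ on the arcs and a set of arcs $F$, we write $c(F)=\sum_{e\in F}c_e$.

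Each base $p\in\{1,\dots,k\}$ has cumulative demands $0=b_{p0}<b_{p1}<\dots<b_{pn}=b_p$, where $n$ may depend on $p$. It also has vectors $0=a_{p0}\le a_{p1}\le\dots\le a_{pn}$ on the arcs, where $a_{ph}(F)$ is the quantity that the arcs of $F$ deliver to $p$ by period $h$. The Nested Knapsack System of $p$ is
$$a_{ph}\cdot v+s_{p1}+\dots+s_{ph}\ \ge\ b_{ph},\qquad h=1,\dots,n, \tag{1}$$
with violation variables $s\ge0$. These are the minimum stock constraints of [5] for one commodity. Maximum stock levels are not imposed.

The least total violation at $p$ under a set of arcs $F$ is $\max_{0\le h\le n}(b_{ph}-a_{ph}(F))$. The *served demand* is therefore
$$f_p(F)=\min_{0\le h\le n}\big(b_p-b_{ph}+a_{ph}(F)\big). \tag{2}$$
This function is nondecreasing, and $f_p(\emptyset)=0$. A possibly fractional solution $(v,s)$ claims to serve $\sigma_p(s)=b_p-\sum_hs_{ph}$.

**Definition 2.1.** *For a set $B$ of bases, let $X_B$ be the set of pairs $(v,s)$ such that $v$ is a plan, $s\ge0$, and (1) holds for all $p\in B$. The* $r$-base closure *is*
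$$C_r=\bigcap_{|B|=r}\operatorname{conv}X_B .$$

The systems outside $B$ can always be satisfied by increasing their violation variables. Hence the points of $C_r$ satisfy every inequality that is valid for the whole problem and contains the violation variables of at most $r$ bases, however it is derived.

Given penalties $w_p\ge0$, let
$$U_r=\max_{(v,s)\in C_r}\sum_pw_p\sigma_p(s),\qquad \mathrm{OPT}=\max_\gamma\sum_pw_pf_p(\gamma).$$
We define $\Gamma(k,r)$ as the supremum of $U_r/\mathrm{OPT}$ over all instances with $k$ bases and $\mathrm{OPT}>0$. An instance has *unit demands* if each system (1) is a single row with 0-1 coefficients and right hand side 1.

**Example 2.1.** One ship chooses among $k$ disjoint routes. Route $p$ makes $k$ deliveries, all to base $p$. Demands and penalties are unit, so $\mathrm{OPT}=1$. Put $1/k$ on every route and set $s=0$.

On the delivery variables of any one base, this point is an average of unit vectors. Each of these vectors is a compatible set of travels meeting the demand. The point therefore satisfies all Nested Knapsack, lifted cover and Compatibility Cover Inequalities, and these cuts leave a ratio $k$. □

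## 3. A Lower Bound for Cuts from Few Bases

In this section we prove the following result.

**Theorem 3.1.** *Let $1\le r\le k$ and $M=\max\{\lceil\sqrt k\rceil,2r\}$. There is an instance with one ship, $k$ bases, unit demands and a graph of size $2^{O(k)}$ such that:*

a) *no plan serves more than $156M$ bases;*

b) *$C_r$ contains a point with $s=0$.*

Since $M\le2\max\{\sqrt k,r\}$, this gives the lower bound of Theorem 1.1.

Let $m=\lceil k/M\rceil\le M$ and $T=8M$. We identify the bases with $k$ of the pairs $(i,a)$, where $i\in\{1,\dots,m\}$ is a *slot* and $a\in\{1,\dots,M\}$ is a *label*.

The idea is as follows. Each slot holds a label and has a position $z_i\in[0,3)$. Its label can be replaced when $z_i<1$, and the base it names is served when $z_i\ge2$. The graph limits the total speed of the slots, so a plan serves only $O(m+T)$ bases. Yet moving one slot at full speed increases the flow on an arc by only a constant factor, compared with moving no slot at all. One fractional solution can therefore accommodate the motion of any slot.

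### 3.1. The space-time graph

Let $Z=[0,3)^m$. The *code* of a point $(z,t)\in Z\times[0,T]$ is the integer vector
$$\kappa(z,t)=\Big(\big\lfloor2(t+\varepsilon\cdot z)\big\rfloor\Big)_{\varepsilon\in\{-1,1\}^m}.$$
If $\kappa(z,t)\le\kappa(z',t')$ in every entry, then $\varepsilon\cdot(z-z')<t'-t+\frac12$ for all $\varepsilon$. Hence
$$\kappa(z,t)\le\kappa(z',t')\quad\Longrightarrow\quad\|z-z'\|_1<t'-t+\tfrac12. \tag{3}$$

A *history* consists of:

- a continuous piecewise linear trajectory $z:[0,T]\to Z$ whose velocity has $\ell_1$-norm at most 1;
- label vectors $\ell^0,\dots,\ell^{T-1}\in\{1,\dots,M\}^m$.

The *trace* of a history starts at a source node. It then lists, for $\tau=0,\dots,T-1$, the successive values of the triple $(\tau,\kappa(z(t),t),\ell^\tau)$ as $t$ runs over $[\tau,\tau+1]$. It ends at a sink node.

Each function $t+\varepsilon\cdot z(t)$ is nondecreasing. Call a history *generic* if it never meets two of the hyperplanes $2(t+\varepsilon\cdot z)=j$, $j\in\mathbb Z$, at the same point, and meets none at an integer time. Consecutive triples of a generic trace form arcs of two types:

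- a *crossing arc* increases one entry of the code by one;
- a *relabelling arc* at time $\tau\in\{1,\dots,T-1\}$ goes from $(\tau-1,\kappa,\ell)$ to $(\tau,\kappa,\ell')$.

Let $I(z)=\{i:z_i<1\}$. The *reference history* is the following random history. The position $z$ is uniform in $Z$ and never moves. The vector $\ell^0$ is uniform and independent of $z$. At each time $\tau=1,\dots,T-1$, the slots in $I(z)$ receive new independent uniform labels, and the other slots keep theirs. This history is generic with probability one.

Let $x_e$ be the probability that the reference trace uses arc $e$, and let $G$ be the graph of the arcs with $x_e>0$. It is finite. It is acyclic because $\tau+\sum_\varepsilon\kappa_\varepsilon$ increases along every arc between triples. By construction $x$ is a unit flow in $G$.

Only relabelling arcs make deliveries. The arc from $(\tau-1,\kappa,\ell)$ to $(\tau,\kappa,\ell')$ delivers to base $(i,\ell_i)$, if this base exists, whenever some $z\in Z$ with $\kappa(z,\tau)=\kappa$ has $z_i\ge2$.

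### 3.2. Integer solutions

A path of $G$ may combine pieces of many different traces. It still obeys a speed limit.

**Proposition 3.2.** *Every source-sink path of $G$ serves at most $13M$ bases.*

*Proof:* The path has one relabelling arc for each $\tau=1,\dots,T-1$. This arc has positive probability. So there is a point $z^\tau\in Z$ such that $\kappa(z^\tau,\tau)$ is the code of the arc and only slots in $I(z^\tau)$ change label on it.

Codes do not decrease along the path. By (3), $\|z^{\tau+1}-z^\tau\|_1<3/2$, and therefore
$$\sum_{i=1}^m\sum_{\tau=1}^{T-2}|z_i^{\tau+1}-z_i^\tau|<12M. \tag{4}$$

If slot $i$ delivers at time $\tau$, then (3) with $t=t'=\tau$ gives $z_i^\tau>3/2$. If it changes label at time $\tau$, then $z_i^\tau<1$. Between two deliveries with different labels, coordinate $i$ thus travels a distance greater than 1.

A slot that serves $n_i$ distinct bases consequently contributes at least $n_i-1$ to (4). Hence $\sum_in_i\le m+12M\le13M$. □

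### 3.3. Fractional solutions

**Proposition 3.3.** *For every set $B$ of $r$ bases, there is a random source-sink path of $G$ that serves all of $B$ and uses each arc $e$ with probability at most $12x_e$.*

*Proof:* We define a second random history and compare its trace with the reference trace.

Call a label $a$ *ordinary* for slot $i$ if $(i,a)\notin B$, and let $N_i$ be the number of such labels. Since $\prod_i(N_i/M)\ge1-r/M\ge1/2$,
$$\prod_{i\in J}\frac1{N_i}\le2M^{-|J|}\qquad\text{for every set $J$ of slots.} \tag{5}$$

Divide $[0,T]$ into $M$ rounds of length 8. Assign the bases of $B$ to distinct rounds uniformly at random, so that a given round receives a given base with probability $1/M$. Independently, choose $z(0)$ uniformly in $Z$.

Nothing moves in an unassigned round. In the round of $p=(i,a)$, only slot $i$ moves. Write $z_i(0)=j+\varphi$ with $j\in\{0,1,2\}$ and $\varphi\in[0,1)$. At times $0,2,4,6,8$ of the round, slot $i$ is at
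$$j+\varphi,\qquad\varphi,\qquad2+\varphi,\qquad\varphi,\qquad j+\varphi,$$
and it moves linearly in between.

The initial labels are independent uniform ordinary labels. At each time $\tau=1,\dots,T-1$, the slots in $I(z(\tau))$ receive new independent uniform ordinary labels, with one exception: at time 2 of the round of $p=(i,a)$, slot $i$ receives label $a$.

The slot keeps label $a$ until time 6 of the round, when it receives an ordinary label again. At time 4 its position is at least 2, so $p$ is served. We say that $p$ is *carried* between times 2 and 6.

We now bound the probability of each possible arc. Fix a round. Condition on the assignment and, if the round is assigned, on the integer $j$ of its moving slot. Two facts hold under this conditioning.

(i) On each interval $[\tau,\tau+1]$ of the round, $z(t)=y+tu$. Here $u$ is a fixed vector with $\|u\|_1\le1$, and $y$ is uniform on a box of volume at least $3^{m-1}$.

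(ii) Given also the whole trajectory, the entries of each $\ell^\tau$ are independent uniform ordinary labels, except for the label of a carried base.

A history fails to be generic only if it meets one of finitely many flats of dimension $m-1$ in space-time. Their images under $(z,t)\mapsto z-tu$ have volume zero. By (i), the history is generic with probability one.

Say that an arc *shows* $p=(i,a)\in B$ if slot $i$ has label $a$ at its tail or at its head. An arc that is used shows at most one base, and it can show $p$ only inside the round of $p$. Put $\chi_e=M$ if $e$ shows a base of $B$, and $\chi_e=1$ otherwise. We claim that the conditional probability of using $e$ is at most $12\chi_ex_e$.

*Crossing arcs.* Let $e$ leave $(\tau,\kappa,\ell)$ and increase entry $\varepsilon$. Put $t(z)=(\kappa_\varepsilon+1)/2-\varepsilon\cdot z$. Let $S$ be the set of $z\in Z$ such that $\tau<t(z)<\tau+1$ and $\kappa(z,t(z))$ agrees with $\kappa$ in all other entries. Then
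$$x_e=3^{-m}\operatorname{vol}(S)\,M^{-m}.$$

The trajectory $y+tu$ makes this crossing only if $y$ lies in the image of $S$ under $z\mapsto z-t(z)u$. This affine map has determinant $1+\varepsilon\cdot u\in[0,2]$. By (i), the crossing has probability at most $6\cdot3^{-m}\operatorname{vol}(S)$.

By (ii) and (5), given the trajectory, the label vector equals $\ell$ with probability at most $2\chi_eM^{-m}$. The product of the two bounds is $12\chi_ex_e$.

*Relabelling arcs.* Let $e$ go from $(\tau-1,\kappa,\ell)$ to $(\tau,\kappa,\ell')$. Let $S$ be the set of $z\in Z$ such that $\kappa(z,\tau)=\kappa$ and $\ell,\ell'$ agree outside $I(z)$. Then
$$x_e=\int_S3^{-m}M^{-m-|I(z)|}\,dz .$$

By (i), the density of $z(\tau)$ is at most $3\cdot3^{-m}$. Given the trajectory, the $m$ old labels and the $|I(z(\tau))|$ new labels are independent. All are uniform ordinary labels, except that one is prescribed when the arc shows a base. Applying (5) to the old and to the new labels, the pair $(\ell,\ell')$ has probability at most $4\chi_eM^{-m-|I(z(\tau))|}$. Integrating over $S$ gives at most $12\chi_ex_e$.

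This proves the claim for both types. An arc showing $p$ can be used only when its round is assigned to $p$, which has probability $1/M$. Removing the conditioning therefore gives the bound $12x_e$.

Finally, at times $0$ and $T$ the position is uniform and all labels are ordinary. By (5), arcs at the source and the sink are used with probability at most $2x_e$. All these estimates also apply when $x_e=0$, so the trace lies in $G$ with probability one. □

*Proof of Theorem 3.1:* Join 12 copies of $G$ in series, all delivering to the same bases. Let $\bar v$ equal $x$ on each copy. Part (a) follows from Proposition 3.2.

For part (b), fix $B$ and let $x^B\le12x$ be the vector of arc probabilities from Proposition 3.3. Then $(12x-x^B)/11$ is a unit flow, so it is the mean of a random path of $G$.

Choose one of the 12 copies uniformly. Use the path of Proposition 3.3 there, and use a random path with mean $(12x-x^B)/11$ in each other copy. The resulting plan always serves $B$. Its mean on every copy is
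$$\frac1{12}x^B+\frac{11}{12}\cdot\frac{12x-x^B}{11}=x .$$
Hence $(\bar v,0)\in\operatorname{conv}X_B$ for every $B$.

The codes are determined by $O(2^mM)$ hyperplanes in dimension $m+1$, and there are $M^m$ label vectors. The size of the graph is thus $2^{O(m^2)}M^{O(m)}=2^{O(k)}$. □

The instance can be written in the Arc Formulation of [5]. Add one production base with ample stock and place all nodes of the graph there. Replace each delivering arc by a chain of round trips to the bases it serves. Give every node its own day, in topological order, and let each demand fall on the last day. Plans and flows correspond one to one under this change. The available moves depend on the day, so the graph is not the full time expansion of a fixed table of distances.

## 4. Single-Base Inequalities Matching the Lower Bound

In this section the systems (1) are arbitrary; in particular, a base may need many deliveries. We start with the property of nested systems on which the proof rests.

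**Proposition 4.1.** *Let $f$ be a function of the form (2). For $j=1,\dots,q$, let $P_j$ and $F_j$ be disjoint sets of arcs with $f(P_j)\le\delta$. Then*
$$f\Big(\bigcup_jF_j\Big)\le\delta+\sum_j\big(f(P_j\cup F_j)-f(P_j)\big).$$

*Proof:* We omit the index $p$. Let $g_j$ be the $j$-th term of the sum, and let $h_j$ attain the minimum in (2) for $P_j\cup F_j$. Using the same index for $P_j$ gives $g_j\ge a_{h_j}(F_j)$.

Assume that $h=h_1$ is the smallest of these indices. By nestedness, $a_h(F_j)\le g_j$ for all $j$. Moreover,
$$b-b_h+a_h(F_1)\le f(P_1\cup F_1)\le\delta+g_1 .$$
Hence $f(\bigcup_jF_j)\le b-b_h+\sum_ja_h(F_j)\le\delta+\sum_jg_j$. □

The next proposition splits a linear bound on the total served demand into one linear bound for each base.

**Proposition 4.2.** *Let $w\ge0$ and $c\ge0$ satisfy $\sum_pw_pf_p(\gamma)\le c(\gamma)$ for every plan $\gamma$. Then there are vectors $\lambda_1,\dots,\lambda_k$ on the arcs such that, for every plan $\gamma$,*
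$$w_pf_p(\gamma)\le\lambda_p(\gamma)\quad\text{for all }p,\qquad\sum_p\lambda_p(\gamma)\le8\sqrt k\,c(\gamma).$$

*Proof:* A nonnegative multiple of $f_p$ also satisfies Proposition 4.1, so we absorb $w_p$ into $f_p$. Put $f=\sum_pf_p$.

We first normalize $c$. Let $\pi(u)$ be the least cost of a path from node $u$ to the sink, except that $\pi=0$ at the source. Replace $c_e$ by $c_e+\pi(u')-\pi(u)$ on every arc $e=(u,u')$. Costs stay nonnegative, and the cost of every plan is unchanged. Each node other than the source now reaches the sink at zero cost. Since $f$ is nondecreasing, $f(P)\le c(P)$ for every path $P$ starting at the source.

For a node $u$, let $d(u)$ be the least cost of a path from the source to $u$. Let $P_u$ maximize $f(P)-2c(P)$ over these paths, and call the maximum $\Phi(u)$. Then $-2d(u)\le\Phi(u)\le-f(P_u)$, so
$$f(P_u)\le2d(u),\qquad\Phi(u)\le0. \tag{6}$$

For $e=(u,u')$, put $\rho_e=2c_e+\Phi(u')-\Phi(u)$. If $F$ is a path starting at $u$, then $P_u\cup F$ is a candidate in the maximum at the last node of $F$. Therefore
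$$\rho(F)\ \ge\ \sum_p\big(f_p(P_u\cup F)-f_p(P_u)\big), \tag{7}$$
and every term on the right is nonnegative. Also, $\rho(\gamma)\le2c(\gamma)$ for every plan, by (6) and because $\Phi=0$ at the source.

Let $\theta=\sqrt k/3$. Call base $p$ *heavy* at $u$ if $f_p(P_u)>d(u)/\theta$. By (6), at most $2\theta$ bases are heavy at any node, and none is heavy at the source. For $e=(u,u')$, define
$$\lambda_{pe}=\frac{c_e}\theta+\big(f_p(P_u\cup\{e\})-f_p(P_u)\big)+\begin{cases}\rho_e&\text{if $p$ is heavy at $u$ or at $u'$,}\\0&\text{otherwise.}\end{cases}$$
By (7), $\sum_p\lambda_{pe}\le kc_e/\theta+(1+4\theta)\rho_e$. Hence
$$\sum_p\lambda_p(\gamma)\le\Big(\frac k\theta+2+8\theta\Big)c(\gamma)\le8\sqrt k\,c(\gamma).$$

It remains to prove that $f_p(\gamma)\le\lambda_p(\gamma)$. Cut $\gamma$ at all nodes where $p$ is not heavy. Each piece $F_j$ starts at such a node $u_j$, so $f_p(P_{u_j})\le d(u_j)/\theta\le c(\gamma)/\theta$. The sets $P_{u_j}$ and $F_j$ are disjoint because the graph is acyclic. Proposition 4.1 gives
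$$f_p(\gamma)\le\frac{c(\gamma)}\theta+\sum_j\big(f_p(P_{u_j}\cup F_j)-f_p(P_{u_j})\big).$$

If $F_j$ is a single arc $e$, its term is the second summand of $\lambda_{pe}$. Otherwise, every arc of $F_j$ has an end at which $p$ is heavy. The third summands on $F_j$ then add up to $\rho(F_j)$, which bounds the term by (7). □

Proposition 4.2 yields the cuts
$$\lambda_p\cdot v+w_p\sum_hs_{ph}\ \ge\ w_pb_p,\qquad p=1,\dots,k, \tag{8}$$
each valid for $X_{\{p\}}$. They lead to a rounding theorem that also preserves every linear travel cost in expectation.

**Theorem 4.3.** *Let $(\bar v,\bar s)\in C_r$ and $\alpha=\min\{8\sqrt k,k/r\}$. There is a random plan $\gamma$ with mean incidence vector $\bar v$ such that $\mathbb E f_p(\gamma)\ge\sigma_p(\bar s)/\alpha$ for every base $p$.*

*Proof:* Suppose first that $\alpha=k/r$. Choose a uniform set $B$ of $r$ bases, and draw a plan from a representation of $(\bar v,\bar s)$ as a convex combination of points of $X_B$. Given $B$, its mean is $\bar v$, and $\mathbb Ef_p\ge\sigma_p(\bar s)$ for $p\in B$. Each base lies in $B$ with probability $r/k$, and $f_p\ge0$, so the claim follows.

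Now let $\alpha=8\sqrt k$. The vectors $(\mathbb Ef_p)_p$ of random plans with mean $\bar v$ form a polytope. By separation, it suffices to find, for each $w\ge0$, such a random plan with
$$\mathbb E\sum_pw_pf_p\ge\frac1\alpha\sum_pw_p\sigma_p(\bar s).$$

Consider the linear program
$$\max\Big\{\sum_\gamma\mu_\gamma\sum_pw_pf_p(\gamma)\ :\ \sum_{\gamma\ni e}\mu_\gamma\le\bar v_e\text{ for all }e,\ \ \mu\ge0\Big\}.$$
The capacity left by a feasible $\mu$ is a flow and decomposes into plans. Hence some optimal $\mu$ is a probability distribution with mean $\bar v$.

By duality, its value is $c\cdot\bar v$ for a vector $c$ satisfying the hypothesis of Proposition 4.2. The point $(\bar v,\bar s)$ satisfies the corresponding cuts (8), and $\bar v$ is an average of plans. Therefore
$$\sum_pw_p\sigma_p(\bar s)\le\sum_p\lambda_p\cdot\bar v\le8\sqrt k\;c\cdot\bar v,$$
as required. □

Theorem 4.3 gives $U_r\le\alpha\,\mathrm{OPT}$ and completes the proof of Theorem 1.1.

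The assumption of one nested system per base cannot be dropped. Take the instance of Theorem 3.1 with $k=q^2$ and $r=q$, and regard its rows as $q$ ports with $q$ separate demands each. All valid inequalities from single ports then leave a ratio of at least $q/312$, which is linear in the number of ports.

## 5. An Application to Ship Chartering

In the application of [5], violations are heavily penalized and extra ships are rented to remove them. We now consider an objective of this kind. Demands are unit and no violation is allowed. There are $k$ identical ships, each of which either stays idle or is chartered at unit cost.

**Theorem 5.1.** *For feasible instances of this problem, the worst-case ratio between the optimum and the bound given by $C_r$ with $s=0$ lies between $\frac1{312}\min\{\sqrt k,k/r\}$ and $\min\{16\sqrt k,\lceil k/r\rceil\}$.*

*Proof:* For the lower bound, give every ship the graph of Theorem 3.1. Use the flow $\bar v$ for one ship and leave the others idle. This point is in $C_r$ and costs 1, while an integer solution needs at least $k/(156M)$ ships.

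For the upper bound, take a point of $C_r$ with $s=0$ and cost $L$. It suffices to collect routes that serve all bases, since after removing redundant routes at most $k$ remain.

Any $r$ bases are served by some plan of cost at most $L$. Partitioning the bases gives the bound $\lceil k/r\rceil L$.

For the other bound, suppose that $j$ bases are still unserved. Apply Theorem 4.3 with $r=1$ to these bases. It gives a random plan of expected cost $L$ that serves at least $\sqrt j/8$ of them in expectation. Some plan therefore leaves $j'<j$ of them unserved and costs at most
$$\frac{8L(j-j')}{\sqrt j}\le16L\big(\sqrt j-\sqrt{j'}\big).$$
Repeating this step serves all bases at total cost at most $16L\sqrt k$. □

The construction also applies outside the ship model. Consider the problem of finding a cheapest directed closed walk through a root that meets each of $k$ groups of nodes. Its *cut relaxation* asks for a cheapest nonnegative circulation that sends at least one unit into every node set containing a group but not the root.

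**Corollary 5.2.** *This relaxation has integrality gap at least $\sqrt k/312$, on graphs of size $2^{O(k)}$.*

*Proof:* Take the instance of Theorem 3.1 with $r=1$ and subdivide every delivering arc. Let group $p$ consist of the new nodes on the arcs delivering to $p$. Take the source as root, and add an arc of cost 1 from the sink to the source. All other arcs are free.

The flow $\bar v$, together with one unit on the new arc, is a circulation of cost 1. For each $p$, the flow $\bar v$ is an average of paths that meet group $p$, so all cut constraints hold. A closed walk meets at most $312\sqrt k$ groups for each use of the new arc. It therefore costs at least $\sqrt k/312$. □
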